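# Online Budget Allocation with Censored Feedback: Minimax Regret for All Concave Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly splits a unit budget among $K$ tasks. Task $k$ succeeds with probability $F_k(x_k)$, and its reward is earned and seen only if it succeeds. For power curves $F_k(x)=x^{a_k}$ and stochastic rewards, Bachoc, Cesa-Bianchi, Cesari and Colomboni (2025) proved regret $O((\log T)^2)$, with a constant that diverges as the smallest mean reward vanishes.

We determine the minimax regret for every family of continuous concave curves, up to logarithmic factors and an additive $K$. It is given by an explicit width $\rho_T$ of the set of near-optimal allocations. Our algorithm has regret $O((K+\rho_T)\log K\log T)$ against adversarial rewards. Conversely, for the same curves, every algorithm has regret at least $c\rho_T/(\log K)^2-K$ on some Bernoulli instance.

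For power curves, this gives adversarial regret $O\big(\log K\log T\sum_k(1-a_k)^{-1}\big)$, with no condition on the means. For smooth, strongly concave curves that leave the origin with finite slope, such as $1-e^{-x}$, the rate is $\min\{KT^{1/3},\sqrt{KT}\}$. Every exponent of $T$ strictly between $0$ and $1/2$ occurs for some curves.

## 1 Introduction

In many allocation problems, spending on a task both makes it more likely to pay off and makes it more likely that we learn what it is worth. Bachoc et al. (2025) formalized this as *censored semi-bandit* feedback, and showed that diminishing returns can make learning very fast. Their main theorem concerns curves $F_k(x)=x^{a_k}$ with $a_k\in(0,1)$, and stochastic rewards whose means are at least $\mu_{\inf}>0$. It states that an optimistic algorithm satisfies

$$
R_T\le 800\left(\frac{K}{a_{\min}\,\mu_{\inf}\,(1-a_{\max})}\right)^{9/(1-a_{\max})}(\log T)^2 .\tag{1}
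$$

Their Appendix C extends the instance-dependent rate to strongly concave curves with infinite slope at zero. The two applications that they propose suggest going further.

- In crowdsourcing, a tiny payment may buy only a proportionally tiny chance of completion. The slope at zero is then finite, and it can be optimal to leave some workers unpaid.
- In autobidding, the values of the items may drift, vanish, or react to earlier bids. There is then no fixed vector of positive means.

We ask what regret can be guaranteed for *given* concave curves, uniformly over the rewards. Up to logarithmic factors, the answer is the same for stochastic and adversarial rewards, and it can be read off the curves.

### 1.1 Setting

Fix $K,T\ge2$ and let $\Delta_K$ be the probability simplex. The learner knows the budget-to-success curves, on which we make one assumption throughout.

**Assumption 1.** Each $F_k:[0,1]\to[0,1]$ is continuous, nondecreasing and concave, with $F_k(1)>0$.

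Write $F(x)=(F_1(x_1),\dots,F_K(x_K))$. Round $t$ proceeds as follows.

1. The learner picks $X_t\in\Delta_K$, and the environment picks a hidden $G_t\in[0,1]^K$.
2. Given everything so far, independent variables $B_{t,k}\sim\mathrm{Bernoulli}(F_k(X_{t,k}))$ are drawn.
3. The learner earns $\sum_kB_{t,k}G_{t,k}$ and observes $B_{t,k}$ and $B_{t,k}G_{t,k}$ for every $k$.

The regret is

$$
R_T=\max_{x\in\Delta_K}\mathbb E\sum_{t=1}^T\langle G_t,F(x)-F(X_t)\rangle .
$$

Let $R_T^{\rm sto}$ be the minimax regret for the given curves over i.i.d. rewards. Let $R_T^{\rm adv}$ be the minimax regret when $G_t$ may depend arbitrarily on the past. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line. Inequalities between vectors are coordinatewise.

The set $P=\{p\ge0: p\le F(x)\text{ for some }x\in\Delta_K\}$ is compact and convex. For a vector $s\ge0$ of cumulative rewards and $p,q\in P$, put

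$$
\operatorname{gap}_s(p)=\max_{p'\in P}\langle s,p'-p\rangle,\qquad
\operatorname{dist}_s(p,q)=\sum_{k=1}^K\big|\sqrt{s_kp_k}-\sqrt{s_kq_k}\big| .
$$

The **width** of the curves at horizon $T$ is

$$
\rho_T=\max_{s\in[0,T]^K}\ \max_{p,q\in F(\Delta_K)}\big\{\operatorname{dist}_s(p,q)-\operatorname{gap}_s(p)-\operatorname{gap}_s(q)\big\}.\tag{2}
$$

It is large when two allocations are both nearly optimal, yet their per-task earnings differ by many standard deviations. Clearly $0\le\rho_T\le K\sqrt T$. We write $\bar\rho=K+\rho_T$.

### 1.2 Our contributions

For all curves satisfying Assumption 1, and all $K$ and $T$, we prove (Theorems 1 and 2)

$$
\boxed{\ \frac{c\,(K+\rho_T)}{(\log K)^2}\ \le\ K+R_T^{\rm sto}\ \le\ K+R_T^{\rm adv}\ \le\ C\,(K+\rho_T)\log K\,\log T .\ }\tag{3}
$$

This has the following consequences.

- For power curves, (1) improves to $C\log K\log T\sum_k(1-a_k)^{-1}$. The dependence on $\mu_{\inf}$ and $a_{\min}$ disappears, and the rewards may be adversarial (Corollary 1).
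- We obtain a necessary and sufficient condition on the curves for uniformly polylogarithmic regret (Corollary 2).
- We find the rates for a scale of curves with finite slope at zero. They cover all exponents in $(0,1/2)$, with $1/3$ for smooth strongly concave curves (Proposition 1).
- Strong concavity and infinite slope at zero, which give instance-dependent polylogarithmic regret, do not give uniformly polylogarithmic regret (Proposition 1).

### 1.3 Techniques and challenges

**Upper bound.** The proof of (1) shows that every task eventually receives a constant share of the budget, and then uses quadratic stability of the optimizer. Both properties can fail under Assumption 1.

We instead center the regularizer at a past empirical optimum, so that competing with a new optimum costs about their distance in the sense of (2). The new optimum was behind on the past data, and this deficit pays for all of that distance except about $\bar\rho$. Recentering whenever some task's cumulative reward doubles would lose a factor $K$. We therefore recenter only when the Lagrange multiplier of the budget doubles, and treat fast-growing tasks individually.

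**Lower bound.** The curves are given, so we cannot design them to split the problem into independent pairs of tasks. Also, a learner may spend heavily on a few tasks in order to learn their means.

From a maximizer of (2), we extract a set of test tasks and a reservoir that trades budget with them at an almost constant rate. We perturb the test tasks sparsely, so that the reservoir is rarely exhausted. The width itself then limits how much a low-regret learner can explore.

### 1.4 Related work

The closest work is Bachoc et al. (2025), which introduced the model. Besides (1), it proves that the worst case over all nondecreasing curves is $\widetilde\Theta(K\sqrt T)$. That lower bound uses step functions and does not address a given concave family. Montanari et al. (2026) study a related stochastic model whose curves have unknown parameters. They obtain an instance-dependent $(\log T)^2$ bound under strong concavity and an interior optimum, among other conditions. Lattimore et al. (2014) learn unknown capped-linear curves, and Fontaine et al. (2020) allocate resources using noisy gradients.

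With full information, curvature of the action set is known to give fast rates (Huang et al., 2017; Tsuchiya and Ito, 2024). In particular, Molinaro (2020) proves logarithmic regret for nonnegative adversarial gains on strongly convex sets. Corollary 1 is a censored-feedback counterpart of that result.

The width is in the tradition of the modulus of continuity of Donoho and Liu (1991) and the decision-estimation coefficient of Foster et al. (2021). The general bounds for the latter are separated by an estimation term that grows with the number of parameters. In (3), the dependence on $K$ is matched up to logarithms.

Several of our tools are borrowed.

- Optimistically biased importance weights come from Auer et al. (2002).
- Square-root regularization goes back to Audibert and Bubeck (2009), and a small stabilizing log-barrier is used by Bubeck et al. (2018).
- Recentering a comparator-adaptive learner to exploit curvature is due to Cutkosky and Boahen (2017) and Cutkosky and Orabona (2018). Our function $\phi$ below, with its growing absolute-value penalty, follows the pattern of Jacobsen and Cutkosky (2022).
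- The lower bound is a variant of Assouad's method (see Tsybakov, 2009).

## 2 Algorithm and regret rate under diminishing returns

The algorithm chooses a target $p_t\in P$ and plays an allocation with $F(X_t)\ge p_t$. It has three components.

**Estimates.** Let $S_0=0$ and

$$
S_{t,k}=\min\Big\{2T,\ S_{t-1,k}+\frac{B_{t,k}G_{t,k}+1/T}{F_k(X_{t,k})}\Big\},\qquad v_t=S_t-S_{t-1}.\tag{4}
$$

Thus $v_t\ge 0$ and $v_{t,k}\,p_{t,k}\le2$.

**Prices.** For $\xi\in[0,F_k(1)]$, let $c_k(\xi)=\min\{x\in[0,1]:F_k(x)\ge\xi\}$. This cost is continuous, convex and nondecreasing, with $c_k(0)=0$. The set $P$ is described by $\sum_kc_k(p_k)\le1$. If $(F_k(1))_k\in P$, one allocation is optimal for all rewards and we play it. From now on we exclude this case.

Define the *demand* of a task and the *price* of a vector $S\geq0$ by

$$
\operatorname{dem}_k(s,\lambda)=\operatorname*{argmax}_{0<\xi\le F_k(1)}\{s\xi+4\log\xi-\lambda c_k(\xi)\},\qquad
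\lambda(S)=\min\{\lambda\ge0:\operatorname{dem}(S,\lambda)\in P\},
$$

where $\operatorname{dem}(S,\lambda)=(\operatorname{dem}_k(S_k,\lambda))_k$. The *leader* is $y(S)=\operatorname{dem}(S,\lambda(S))$. By Lemma 3, it maximizes

$$
W_S(p)=\langle S,p\rangle+4\sum_k\log p_k
$$

over $P$. We denote the maximum by $H(S)$.

**Regularizers.** Given parameters $1\le w\le r$, set $L=\log(2+r/w)$, $b=18\sqrt L$, and

$$
\phi(u)=\frac bL\int_0^{|u|}\log\Big(1+\frac{\min\{z,r\}}w\Big)dz,\qquad
\psi_\tau(u)=\frac{u^2}r+\phi(u)+b\tau|u|-4bu .
$$

A *block* $\beta$ consists of a task $k$, a scale $V$, an anchor $m$, and a clock $\tau_\beta$ that starts at zero. Its coordinate is $u_\beta(p)=\sqrt V(\sqrt{p_k}-\sqrt m)$. The most recently opened block of a task is called *active*.

> **Algorithm 1.** Input: $T,r,w$. Run successive epochs until $T$ rounds have been played.
>
> *At the start of an epoch*, let $S^\circ$ be the current estimate and set
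> $$\Lambda=\lambda(S^\circ),\quad y=y(S^\circ),\quad U_k=S^\circ_k+4/y_k,\quad \Gamma(p)=H(S^\circ)-W_{S^\circ}(p).$$
> Discard all blocks. For each $k$, open a *first block* with scale $16U_k$ and anchor $y_k$.
>
> *In each round $t$ of the epoch:*
>
> 1. Set $q_t=\operatorname{dem}(S_{t-1},4\Lambda)$ and $Q_t=\{p\in P:p\ge q_t\}$.
> 2. For each $k$ such that $S_{t-1,k}$ exceeds the scale of its active block, open a *later block* with scale $2S_{t-1,k}$ and anchor $q_{t,k}$.
> 3. Let $p_t$ maximize over $Q_t$ the function
> $$\Theta_t(p)=\langle S_{t-1}-S^\circ,p\rangle-\frac{\Gamma(p)}2-\sum_{\beta}\psi_{\tau_\beta}(u_\beta(p))-\frac1{300}\sum_{\beta\text{ later}}u_\beta(p)^2 .$$
> 4. Give budget $c_k(p_{t,k})$ to each task $k$, and the remainder to task 1.
> 5. Update $S_t$ by (4). For each $k$, add $v_{t,k}/V$ to the clock of its active block, where $V$ is that block's scale.
> 6. End the epoch if $\lambda(S_t)>2\Lambda$.

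**Theorem 1.** *If $r\ge11000\,\bar\rho$ and $1\le w\le r$, then against any adversarial rewards Algorithm 1 satisfies*

$$
R_T\le C\big(L\bar\rho+\sqrt L\,Kw\big)\log T .
$$

*In particular:*

- *with $r=11000\,\bar\rho$ and $w=r/K$, we have $R_T\le C\bar\rho\log K\log T$;*
- *with $r=22000K\sqrt T$ and $w=1$, we have $R_T\le C\bar\rho\log(KT)\log T$.*

**Proof sketch.** The full proof is in Appendix B.

*Step 1.* The estimates are optimistic in expectation, despite the truncation. It therefore suffices to bound $H(S_T)-H(0)-\sum_t\langle v_t,p_t\rangle$ on every sample path.

*Step 2.* Within an epoch, we track $\max_{Q_t}\Theta_t$. The growth of the clocks offsets the variance of the estimates. As a result, this potential grows by the estimated earnings plus $O(bw+b^2)$ per block.

*Step 3.* At the end of the epoch, we evaluate the objective at the new leader $y'$. Its value is the increase of $H$, plus $\Gamma(y')/2$, minus the regularizers. By (2), half of the surplus $\Gamma(y')/2$ pays for the first blocks, up to $O(b^2\bar\rho)$. The other half pays for the later blocks. Over the whole run there are $O(\log T)$ epochs and $O(K\log T)$ blocks. ∎

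**Corollary 1.** *Suppose that $F_k^{1/a_k}$ is concave for each $k$, where $a_k\in(0,1)$. This includes $F_k(x)=x^{a_k}$. Then Algorithm 1 with $r=22000\sum_k(1-a_k)^{-1}$ and $w=r/K$ satisfies, against any adversarial rewards,*

$$
R_T\le C\log K\,\log T\sum_{k=1}^K\frac1{1-a_k}.
$$

This follows from Theorem 1 and Proposition 1(a) below.

**Remark 1 (Tuning and computation).** Both tunings depend only on the curves and the horizon, and the second does not require evaluating $\rho_T$. Step 3 of the algorithm maximizes a strictly concave function over a convex set.

**Remark 2 (Weaker feedback).** The algorithm uses only the products $B_{t,k}G_{t,k}$. It never needs to distinguish a failed task from a completed task with zero reward.

## 3 Matching lower bound and the resulting rates

**Theorem 2.** *For all curves satisfying Assumption 1 and every algorithm, there is an instance with i.i.d. Bernoulli rewards, independent across tasks, on which*

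$$
K+R_T\ge c\,\frac{K+\rho_T}{(\log K)^2}.
$$

The proof is in Appendix C. Together, Theorems 1 and 2 give (3), and hence the following criterion.

**Corollary 2.** *Fix the curves. If one of $\rho_T$, $R_T^{\rm sto}$ and $R_T^{\rm adv}$ is bounded by a polynomial in $\log T$, then so are the other two.*

The width can often be computed by elementary means, as we do in Appendix D.

**Proposition 1.**

*(a) If each $F_k^{1/a_k}$ is concave, with $a_k\in(0,1)$, then $\rho_T\le\sum_k(1-a_k)^{-1}$.*

*(b) Let $q>1$, $\alpha\in(0,1]$ and $T\ge K\ge3$. Suppose that each $F_k$ vanishes at $0$, is twice continuously differentiable on $(0,1)$, and satisfies there*

$$
\alpha\le F_k'(\xi)\le1/\alpha,\qquad \alpha\,\xi^{q-2}\le-F_k''(\xi)\le\xi^{q-2}/\alpha .
$$

*Then, with constants depending only on $\alpha$ and $q$,*

$$
\rho_T\asymp\min\Big\{K\,T^{\frac{q-1}{2q-1}},\ \sqrt{KT}\Big\}.
$$

*(c) There is a strongly concave curve, continuously differentiable on $(0,1]$ and with infinite slope at zero, such that three copies of it have $\rho_T\ge cT^{1/3}$.*

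The curve $\xi-\xi^q/(2q)$ satisfies (b), so every exponent in $(0,1/2)$ occurs. The curves $1-e^{-\eta_k\xi}$, with $\eta_k>0$, satisfy (b) with $q=2$. For any fixed family of at least three of them, both minimax regrets lie between $\Omega(T^{1/3})$ and $O(T^{1/3}\log T)$.

## 4 Conclusions, limitations and future work

Under diminishing returns, the width (2) governs the minimax regret of censored budget allocation. Adversarial rewards cost only logarithmic factors more than stochastic ones, up to the additive $K$.

The two sides of (3) differ by a factor $(\log K)^3\log T$, which we do not claim is optimal. Our guarantees are in expectation and are worst-case over the rewards. For curves such as the one in Proposition 1(c), they complement the instance-dependent bound in Appendix C of Bachoc et al. (2025) and do not imply it. We have not treated nonconcave or partially unknown curves.

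## A Preliminary results

For convex or concave functions of one variable, a prime denotes the right derivative.

**Lemma 1.** *For $s\in[0,2T]^K$, $p,q\in P$ and $\theta\in(0,1/2]$,*

$$
\operatorname{dist}_s(p,q)\le\bar\rho/\theta+\theta\big(\operatorname{gap}_s(p)+\operatorname{gap}_s(q)\big).
$$

*Proof.* First let $s\in[0,T]^K$, and choose $p'\in F(\Delta_K)$ with $p'\ge p$. Since $\sqrt z\le z+1/4$,

$$
\operatorname{dist}_s(p,p')\le\sum_k\sqrt{s_k(p'_k-p_k)}\le K/4+\operatorname{gap}_s(p)-\operatorname{gap}_s(p').
$$

Do the same for $q$. The triangle inequality and (2) give $\operatorname{dist}_s(p,q)\le\bar\rho+\operatorname{gap}_s(p)+\operatorname{gap}_s(q)$. For the general case, apply this to $\theta^2s$ and divide by $\theta$. ∎

**Lemma 2.** *The estimates (4) satisfy $\mathbb E S_{T,k}\ge\mathbb E\sum_tG_{t,k}$.*

*Proof.* Drop the index $k$ and write $\pi_t=F(X_t)>0$. Condition on everything determined before $B_t$ is drawn. Since $e^{-z}\le1-z+z^2$ for $z\ge0$, the conditional expectation of $\exp(-B_tG_t/(T\pi_t))$ is at most $\exp(-G_t/T+1/(T^2\pi_t))$. Hence

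$$
Z=\frac1T\sum_t\Big(\frac{B_tG_t+1/T}{\pi_t}-G_t\Big)
$$

satisfies $\mathbb Ee^{-Z}\le1$. As $\sum_tG_t\le T$,

$$
S_T=\min\Big\{2T,\sum_tG_t+TZ\Big\}\ge\sum_tG_t+T\min\{1,Z\}\ge\sum_tG_t+T(1-e^{-Z}).
$$

Take expectations. ∎

The objective defining the demand is strictly concave. Therefore, for $0<\xi<F_k(1)$,

$$
\operatorname{dem}_k(s,\lambda)\le\xi\iff s+4/\xi\le\lambda c_k'(\xi).\tag{5}
$$

So the demand is nondecreasing in $s$ and nonincreasing in $\lambda$. It is continuous in $\lambda$ because the maximizer is unique. Its cost tends to zero as $\lambda\to\infty$, since $c_k$ is continuous with $c_k(0)=0$. Thus $\lambda(S)$ is well defined.

**Lemma 3.** *For $S\in[0,2T]^K$, we have $0<\lambda(0)\le\lambda(S)\le T\lambda(0)$. The leader satisfies $\sum_kc_k(y_k(S))=1$ and maximizes $W_S$ over $P$. Moreover,*

$$
\max_{p\in P}\langle S,p\rangle\le H(S)-H(0)+2K+4K\log T .
$$

*Proof.* At price zero the demand is $(F_k(1))_k\notin P$, so $\lambda(0)>0$. Monotonicity gives $\lambda(S)\ge\lambda(0)$. For $\xi\le1$ and $T\geq2$ we have $S_k+4/\xi\le4T/\xi$. By (5), $\operatorname{dem}(S,T\lambda)\le\operatorname{dem}(0,\lambda)$, which gives $\lambda(S)\le T\lambda(0)$.

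Since the price is positive, continuity implies that the leader spends the whole budget. It maximizes the Lagrangian, so it also maximizes $W_S$ over $P$.

For the last claim, let $p^*$ maximize $\langle S,\cdot\rangle$. Evaluate $W_S$ at $(1-1/T)p^*+y(0)/T$ and use $\langle S,p^*\rangle\le2TK$. ∎

## B Upper bound: proof of Theorem 1

Until the final step we fix one epoch and use the notation of Algorithm 1.

Linearizing the logarithm at $y_k$ shows that $y_k$ maximizes $U_k\xi-\Lambda c_k(\xi)$. Hence

$$
\delta_k(\xi):=\Lambda\big(c_k(\xi)-c_k(y_k)\big)-U_k(\xi-y_k)\ge0 .
$$

The leader spends the whole budget, so for $p\in P$,

$$
0\le\sum_k\delta_k(p_k)\le\langle U,y-p\rangle .\tag{6}
$$

For positive $p$, write $z_k=p_k/y_k$. The definition of $\Gamma$ gives

$$
\Gamma(p)=\langle U,y-p\rangle+4\sum_k(z_k-1-\log z_k).\tag{7}
$$

The first lemma shows that the constraints $p\ge q_t$ are feasible and do not exclude the next leader.

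**Lemma 4.** *In every round $t$ of the epoch, $Q_t$ is nonempty and:*

1. *every block of task $k$ has $Vp_{t,k}\ge16$;*
2. *all clocks are at most $2$, also after the update;*
3. *$y(S_t)\in Q_t$.*

*Proof.* The epoch has not yet ended, so $\lambda(S_{t-1})\le2\Lambda$ and $q_t\in P$.

(1) Let $\xi=\operatorname{dem}_k(S_k^\circ,4\Lambda)$, so that $\xi\le q_{t,k}\le p_{t,k}$. If $\xi\ge y_k$, then $\xi\ge4/U_k$. Otherwise, (5) and the optimality of $y_k$ give $4/\xi\le4\Lambda c_k'(\xi)\le4U_k$. In both cases $p_{t,k}\ge1/U_k$. All scales of task $k$ in this epoch are at least $16U_k$.

(2) After step 2 of the algorithm, the active block has $S_{t-1,k}\le V$, so its clock is at most $1$. The update adds $v_{t,k}/V\le2/(Vp_{t,k})\le1/8$.

(3) Let $\xi=\operatorname{dem}_k(S_{t-1,k},2\Lambda)\ge q_{t,k}$. We claim that $\operatorname{dem}_k(S_{t,k},4\Lambda)\le\xi$. This is clear if $\xi=F_k(1)$. Otherwise, (5) gives

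$$
v_{t,k}\le2/q_{t,k}\le2\Lambda c_k'(q_{t,k})\le2\Lambda c_k'(\xi),\qquad S_{t-1,k}+4/\xi\le2\Lambda c_k'(\xi).
$$

Adding these and using (5) again proves the claim. As $\operatorname{dem}(S_{t-1},2\Lambda)\in P$, it follows that $\lambda(S_t)\le4\Lambda$. Therefore $y(S_t)\ge\operatorname{dem}(S_t,4\Lambda)\ge q_t$. ∎

The function $\phi$ is convex and differentiable, with $|\phi'|\le b$. For $\tau\in[0,2]$ we thus have

$$
|\psi_\tau(u)-u^2/r|\le7b|u| .\tag{8}
$$

Decompose

$$
\psi_\tau(u)=u^2/r+\big(\phi(u)-2bu\big)+\big(b\tau|u|-2bu\big).\tag{9}
$$

Both bracketed functions are convex and nonincreasing, and $u_\beta$ is concave in $p$. Their compositions with $u_\beta$ are therefore convex. Also, $u_\beta^2=V(p_k-2\sqrt{mp_k}+m)$ is convex. Since $\Gamma$ is strictly convex, $\Theta_t$ is strictly concave.

Let $\Theta_t^+$ be the objective after the estimates and clocks have been updated in round $t$. If $V_k$ and $u_k$ are the scale and coordinate of the active block of task $k$, then

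$$
\Theta_t^+(p)=\Theta_t(p)+\langle v_t,p\rangle-b\sum_k\frac{v_{t,k}}{V_k}|u_k(p)| .
$$

**Lemma 5 (Stability).** *We have*

$$
\max_{Q_t}\Theta_t^+\le\max_{Q_t}\Theta_t+\langle v_t,p_t\rangle+bw\sum_k\frac{v_{t,k}}{V_k}.
$$

*Proof.* View $\chi_k=u_k^2/r+\phi(u_k)-2bu_k$ as a function of $p_k$. For $p\in Q_t$, let

$$
\mathcal D_k=\chi_k(p_k)-\chi_k(p_{t,k})-\chi_k'(p_{t,k})(p_k-p_{t,k})\ge0 .
$$

By (9), $\Theta_t+\sum_k\chi_k$ is concave. First-order optimality of $p_t$ then gives $\Theta_t(p)\le\Theta_t(p_t)-\sum_k\mathcal D_k$. So it suffices to prove, for each task and with the index $k$ dropped, that

$$
v_t(p-p_t)\le\mathcal D+\frac{v_t}V\,b\,(w+|u|),\qquad u=u(p).\tag{10}
$$

Set $\alpha=\sqrt{Vp_t}\ge4$, $\alpha_0=\sqrt{Vm}$ and $h=\sqrt{Vp}-\alpha$. Then

$$
u=\alpha+h-\alpha_0,\qquad V(p-p_t)=h(2\alpha+h),\qquad v_t/V\le2/\alpha^2 .
$$

If $h(2\alpha+h)\le b(w+|u|)$, then (10) holds. Assume the contrary, so that $h>0$. It is now enough to show

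$$
\mathcal D\ge\frac h\alpha\Big(4+\frac{2h}\alpha\Big).\tag{11}
$$

For a differentiable $f$, the Bregman divergence of $p\mapsto f(u(p))$ between $p$ and $p_t$ is

$$
f(u)-f(u-h)-f'(u-h)\,h-f'(u-h)\frac{h^2}{2\alpha}.
$$

Apply this to the terms of $\chi$, and use $\phi'\le b$ and $u-h=\alpha-\alpha_0$. This gives

$$
\mathcal D\ge\big[\phi(u)-\phi(u-h)-\phi'(u-h)h\big]+\frac{h^2}\alpha\Big(\frac b2+\frac{\alpha_0}r\Big),\tag{12}
$$

where both terms are nonnegative.

If $h\ge1$, the second term is at least $9h^2/\alpha$, which proves (11). If $h<1$, it suffices to show $\mathcal D\ge5h/\alpha$, and our assumption gives $h>b(w+|u|)/(3\alpha)$. There are two cases.

- If $w+|u|\le r$, then $\phi''\ge b/(2L(w+|u|))$ on $[u-h,u]$, because $h<1\le w$. The first term of (12) is at least
$$\frac{bh^2}{4L(w+|u|)}\ge\frac{b^2h}{12L\alpha}=\frac{27h}\alpha .$$
- If $w+|u|>r$, the second term of (12) is at least
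$$\frac h\alpha\cdot\frac{b(w+|u|)}{3\alpha}\Big(\frac b2+\frac{\alpha_0}r\Big)\ge\frac h\alpha\cdot\frac{b(|u|+\alpha_0)}{3\alpha}\ge\frac{6h}\alpha,$$
since $|u|+\alpha_0\ge\alpha$ and $b\ge18$. ∎

The next lemma bounds the regularizers. Its first part is the only place in this proof where the width is used.

**Lemma 6.** *In every round $t$ and for every $p\in Q_t$,*

$$
\sum_{\beta\text{ first}}|u_\beta(p)|\le36\sqrt{\bar\rho\,(\bar\rho+\Gamma(p))},\qquad
\sum_{\beta\text{ later}}u_\beta(p)^2\le22\,\Gamma(p).
$$

*Proof.* Write $\Gamma=\Gamma(p)$ and $z_k=p_k/y_k$.

*First blocks.* By (6), every $p'\in P$ satisfies

$$
\langle S^\circ,p'-y\rangle=\langle U,p'-y\rangle+4\sum_k(1-p'_k/y_k)\le4K .
$$

So $\operatorname{gap}_{S^\circ}(y)\le4K$. Using (6), (7) and $\log z\le1+(z-1-\log z)$,

$$
\operatorname{gap}_{S^\circ}(p)=\operatorname{gap}_{S^\circ}(y)+\Gamma+4\sum_k\log z_k\le8K+2\Gamma .
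$$

Lemma 1 with $\theta=\frac12\sqrt{\bar\rho/(\bar\rho+\Gamma)}$ yields $\operatorname{dist}_{S^\circ}(p,y)\le8\sqrt{\bar\rho(\bar\rho+\Gamma)}$.

Next, $(\sqrt z-1)^2\le z-1-\log z$. By Cauchy–Schwarz and (7), we get $2\sum_k|\sqrt{z_k}-1|\le\sqrt{K\Gamma}$. Since $\sqrt{U_k}\le\sqrt{S_k^\circ}+2/\sqrt{y_k}$,

$$
\sum_{\beta\text{ first}}|u_\beta(p)|=4\operatorname{dist}_U(p,y)\le4\big(\operatorname{dist}_{S^\circ}(p,y)+\sqrt{K\Gamma}\big)\le36\sqrt{\bar\rho(\bar\rho+\Gamma)} .
$$

*Later blocks.* Fix a task $k$ that has later blocks. Let them have scales $2s_1,2s_2,\dots$ and anchors $m_i=\operatorname{dem}_k(s_i,4\Lambda)$. By construction, $s_1>16U_k$, $s_{i+1}>2s_i$, and $m_1\le m_2\le\dots\le p_k$.

For $m_i\le\xi<p_k$, (5) gives $s_i\le4\Lambda c_k'(\xi)$. Thus, for $m_1\le\xi<p_k$, we have $\Lambda c_k'(\xi)>4U_k$. Summing a geometric series,

$$
\sum_{i:\,m_i\le\xi}2s_i\le16\Lambda c_k'(\xi)\le22\big(\Lambda c_k'(\xi)-U_k\big)=22\,\delta_k'(\xi).
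$$

Integrate over $[m_1,p_k]$ to obtain

$$
\sum_i2s_i(\sqrt{p_k}-\sqrt{m_i})^2\le\sum_i2s_i(p_k-m_i)\le22\,\delta_k(p_k).
$$

Finally, sum over $k$ and use (6) and (7). ∎

**Proof of Theorem 1.** Combine (8), Lemma 6, the condition $r\ge11000\bar\rho\ge8\cdot36^2\bar\rho$, and the AM–GM inequality. For $p\in Q_t$, this gives

$$
\Big|\sum_{\beta\text{ first}}\psi_{\tau_\beta}(u_\beta(p))\Big|\le\frac{\bar\rho+\Gamma(p)}8+252\,b\sqrt{\bar\rho(\bar\rho+\Gamma(p))}\le\frac{\Gamma(p)}4+Cb^2\bar\rho .\tag{13}
$$

For a later block, (8) and $r\ge300$ give

$$
-Cb^2\le\psi_\tau(u)+\frac{u^2}{300}\le\frac{u^2}{100}+Cb^2 .\tag{14}
$$

Consider an epoch with $n$ later blocks and last round $t_1$. We follow the maximum of the objective over the feasible set.

- It starts at most $Cb^2\bar\rho$, by (13).
- Passing from $Q_t$ to $Q_{t+1}\subseteq Q_t$ does not increase it.
- Opening a later block adds at most $Cb^2$, by (14).
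- The updates add at most $\sum_t\langle v_t,p_t\rangle+2bw(K+n)$ in total, by Lemma 5 and the bound on the clocks.

Therefore

$$
\max_{Q_{t_1}}\Theta_{t_1}^+\le\sum_{t\in\text{epoch}}\langle v_t,p_t\rangle+Cb^2(\bar\rho+n)+2bw(K+n).
$$

By Lemma 4, the new leader $y'=y(S_{t_1})$ belongs to $Q_{t_1}$. It satisfies

$$
\langle S_{t_1}-S^\circ,y'\rangle=H(S_{t_1})-H(S^\circ)+\Gamma(y').
$$

With (13), (14) and Lemma 6, this gives

$$
\Theta_{t_1}^+(y')\ge H(S_{t_1})-H(S^\circ)+\Big(\frac12-\frac14-\frac{22}{100}\Big)\Gamma(y')-Cb^2(\bar\rho+n).
$$

The term in $\Gamma(y')$ is nonnegative. Hence

$$
H(S_{t_1})-H(S^\circ)-\sum_{t\in\text{epoch}}\langle v_t,p_t\rangle\le Cb^2(\bar\rho+n)+2bw(K+n).\tag{15}
$$

The price more than doubles between successive epochs. By Lemma 3, there are at most $1+\log_2T$ epochs.

Now count the later blocks of task $k$ over the whole run. Every scale is at least $64$, and at least twice the value of the task's estimate when the block was opened. So the estimates at successive openings of later blocks more than double, even across epochs, and they lie in $(64,2T]$. Each task thus has at most $\log_2T$ later blocks.

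Summing (15) over the epochs and using $K\le\bar\rho$,

$$
H(S_T)-H(0)-\sum_{t=1}^T\langle v_t,p_t\rangle\le C(b^2\bar\rho+bwK)\log T .
$$

By (4), $\mathbb E\sum_t\langle v_t,p_t\rangle\le K+\mathbb E\sum_t\langle G_t,F(X_t)\rangle$. Lemmas 2 and 3 now give

$$
R_T\le K+\mathbb E\Big[\max_{p\in P}\langle S_T,p\rangle-\sum_t\langle v_t,p_t\rangle\Big]\le C(b^2\bar\rho+bwK)\log T .
$$

This is the claim, since $b=18\sqrt L$. The second tuning is admissible because $\bar\rho\le2K\sqrt T$. ∎

## C Lower bound: proof of Theorem 2

The notation of this appendix is independent of Algorithm 1.

We use the following standard fact. If $y\in\Delta_K$ maximizes $\langle s,F(\cdot)\rangle$, there is a multiplier $\lambda\ge0$ such that each $y_k$ maximizes $s_kF_k(\xi)-\lambda\xi$ on $[0,1]$. The *Lagrangian gaps*

$$
\delta_k(\xi)=s_k\big(F_k(y_k)-F_k(\xi)\big)-\lambda(y_k-\xi)
$$

are convex, nonnegative and zero at $y_k$. For $x\in\Delta_K$, they satisfy $\operatorname{gap}_s(F(x))=\sum_k\delta_k(x_k)$.

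The next lemma lets us add up errors made on different tasks.

**Lemma 7.** *Let $\ell_k(\xi)=\min\{\operatorname{gap}_s(F(x')):x'\in\Delta_K,\ x'_k=\xi\}$. Then $\sum_k\ell_k(x_k)\le2\operatorname{gap}_s(F(x))$ for all $x\in\Delta_K$.*

*Proof.* For $k$ with $x_k>y_k$, let $\theta_k=(x_k-y_k)/\sum_l(x_l-y_l)_+$. Allocate $x_k$ to task $k$, allocate $y_l+\theta_k(x_l-y_l)$ to each $l$ with $x_l<y_l$, and leave the other tasks at $y_l$. This allocation lies in $\Delta_K$. By convexity,

$$
\ell_k(x_k)\le\delta_k(x_k)+\theta_k\sum_{l:\,x_l<y_l}\delta_l(x_l).
$$

The sum of the right-hand sides over these $k$ is $\operatorname{gap}_s(F(x))$. Tasks with $x_k<y_k$ are handled symmetrically, and tasks with $x_k=y_k$ contribute zero. ∎

**Proof of Theorem 2.** Put $N=\lceil\log_2(2K)\rceil$ and $M=500N$. If $\rho_T<8MK$, the claim follows from $R_T\ge0$. So assume $\rho_T\ge8MK$.

**Step 1: test tasks.** Take $s$ attaining (2), and an optimal allocation $y$ for $s$, with multiplier $\lambda$. By the triangle inequality through $F(y)$, some $x\in\Delta_K$ satisfies

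$$
D-\operatorname{gap}_s(F(x))\ge\rho_T/2,\qquad\text{where }D=\operatorname{dist}_s(F(x),F(y)).
$$

Write $\delta_k=\delta_k(x_k)$ and

$$
D_k=\big|\sqrt{s_kF_k(x_k)}-\sqrt{s_kF_k(y_k)}\big|,\qquad n_k=\sqrt{s_kF_k(x_k)}+\sqrt{s_kF_k(y_k)} .
$$

Then $\sum_kD_k=D\ge\rho_T/2\ge4MK$ and $\sum_k\delta_k\le D$.

Call $k$ *good* if $D_k\ge M$ and $\delta_k\le4D_k$. The other tasks contribute at most $MK+D/4\le D/2$ to $D$. Hence there is a set $A_0$ of good tasks, all with the same sign of $x_k-y_k$, such that $\sum_{A_0}D_k\ge D/4$. For $k\in A_0$,

$$
\lambda|x_k-y_k|\ge D_kn_k-\delta_k\ge D_kn_k/2 .
$$

In particular $\lambda>0$. The numbers $\gamma_k=D_k/(\lambda|x_k-y_k|)$ satisfy

$$
\gamma_kD_k\le\gamma_kn_k\le2,\qquad\gamma_k\le2/M.\tag{16}
$$

Define

$$
\gamma_0=\frac{\sum_{A_0}D_k}{2\lambda\sum_{A_0}|x_k-y_k|},\qquad A=\{k\in A_0:\gamma_k\ge\gamma_0\}.
$$

The tasks of $A_0\setminus A$ carry at most half of $\sum_{A_0}D_k$, so

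$$
\sum_{k\in A}D_k\ge D/8 .\tag{17}
$$

**Step 2: the reservoir.** Some task lies outside $A_0$, because $\sum_k(x_k-y_k)=0$. Merge all tasks outside $A$ into a task $0$, with concave value function

$$
f_0(\xi)=\max\Big\{\sum_{l\notin A}s_lF_l(\xi_l):\ \xi_l\ge0,\ \sum_{l\notin A}\xi_l=\xi\Big\},\qquad\xi\in[0,1].
$$

Set $f_k=s_kF_k$ for $k\in A$. Let $x_0=1-\sum_Ax_k$ and $y_0=1-\sum_Ay_k$. Then $y_0$ maximizes $f_0(\xi)-\lambda\xi$. Let $\delta_0$ be the corresponding Lagrangian gap at $x_0$.

Put $\theta=|x_0-y_0|/\sum_{A_0}|x_k-y_k|\le1$. One way to split $x_0$ is to give $y_l$ to each $l\in A_0\setminus A$, and $y_l+\theta(x_l-y_l)$ to each $l\notin A_0$. By convexity,

$$
\delta_0\le\theta D\le4\theta\sum_{A_0}D_k=8\gamma_0\lambda|x_0-y_0| .
$$

Thus $\delta_i\le8\gamma_i\lambda|x_i-y_i|$ for every $i\in A\cup\{0\}$. For these $i$, set

$$
o_i=\frac{3y_i+x_i}4,\qquad d_i=\frac{|x_i-y_i|}4,\qquad g_i=40\gamma_i .
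$$

We have $\sum_io_i=1$ and $d_0=\sum_Ad_k$. Also, $g_0\le g_k\le0.16/N$ for $k\in A$.

The interval $(o_i-d_i,o_i+d_i)$ is the half of the segment from $y_i$ to $x_i$ that is closer to $y_i$. On it, convexity of the Lagrangian gap gives

$$
|f_i'-\lambda|\le\frac{2\delta_i}{|x_i-y_i|}\le16\gamma_i\lambda .
$$

Let $\lambda_0=f_0'(o_0)$, which lies in $[\lambda/2,3\lambda/2]$. For $k\in A$, let $\tilde s_k=s_k\lambda_0/f_k'(o_k)$ and $\tilde f_k=\tilde s_kF_k$. Let $\tilde f_0=f_0$. Since $\log\frac{1+16\gamma_i}{1-16\gamma_i}\le g_i$, we obtain

$$
\tilde f_i'(o_i)=\lambda_0,\qquad\lambda_0e^{-g_i}\le\tilde f_i'\le\lambda_0e^{g_i}\ \text{ on }(o_i-d_i,o_i+d_i).\tag{18}
$$

For $k\in A$, we also have

$$
|\log(\tilde s_k/s_k)|\le g_k,\qquad5D_k\le\lambda_0g_kd_k\le15D_k .\tag{19}
$$

**Step 3: the prior.** For $k\in A$, define

$$
I_k(\varepsilon)=\{\xi\in(0,1):\lambda_0e^{-\varepsilon}\le\tilde f_k'(\xi)\le\lambda_0e^{\varepsilon}\},\qquad m_k=\min\{d_0/2,\,Kd_k\}.
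$$

The set $I_k(\varepsilon)$ is an interval containing $o_k$. By (18), its capped length $W_k(\varepsilon)=\min\{|I_k(\varepsilon)|,m_k\}$ lies in $[d_k/2,Kd_k]$ for $\varepsilon\ge g_k$.

Since $2^N\ge2K$, this length cannot more than double at each step of $g_k,3g_k,\dots,(2N+1)g_k$. So there is $\varepsilon_k\in[3g_k,3Ng_k]$ with

$$
W_k:=W_k(\varepsilon_k)\le2W_k(\varepsilon_k-2g_k).\tag{20}
$$

Let $\Pi$ be the law of $\sigma\in\{-1,0,1\}^A$ with independent coordinates and

$$
\Pi(\sigma_k=1)=\Pi(\sigma_k=-1)=\pi_k:=\frac{d_k}{24W_k}\le\frac1{12}.
$$

Set $\nu_k(\sigma)=\tilde s_ke^{\sigma_k\varepsilon_k}$ for $k\in A$, and $\nu_l(\sigma)=s_l$ for $l\notin A$. As $\varepsilon_k+g_k\le0.64<\log2$, we have $\nu(\sigma)\le2s$.

Instance $\sigma$ has independent Bernoulli rewards with mean vector $\omega\,\nu(\sigma)/T$, where $\omega=(10^6N)^{-2}$. Let $X$ be the learner's allocation in a uniformly random round. The regret on instance $\sigma$ is

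$$
R(\sigma)=\omega\,\mathbb E_\sigma\operatorname{gap}_{\nu(\sigma)}(F(X)).
$$

We will prove that $\max_\sigma R(\sigma)\ge\omega D/2560$, which implies the theorem. For this purpose we may assume that $R(\sigma)\le\omega D$ for all $\sigma$.

Let $\mathcal E=\{\sigma:\sum_A|\sigma_k|W_k/m_k<1\}$. The expectation of this sum is $\frac1{12}\sum_Ad_k/m_k\le\frac1{12}(2+1)=\frac14$. By Markov's inequality,

$$
\Pi(\sigma\in\mathcal E,\ \sigma_k=0)\ge1/2\qquad\text{for every }k\in A.\tag{21}
$$

For $\sigma\in\mathcal E$ and $k\in A$, choose a maximizer $z_k$ of $\nu_kF_k(\xi)-\lambda_0\xi$ as follows. Take $o_k$ if $\sigma_k=0$, the right endpoint of $I_k(\varepsilon_k)$ if $\sigma_k=1$, and its left endpoint if $\sigma_k=-1$. On $\mathcal E$, each perturbed task has $W_k<m_k$, and hence $W_k=|I_k(\varepsilon_k)|$. Consequently,

$$
\sum_{k\in A}|z_k-o_k|\le\sum_{k\in A}|\sigma_k|W_k\le d_0/2 .\tag{22}
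$$

**Step 4: the cost of confusing two instances.** Fix $\sigma\in\mathcal E$ and $k\in A$ with $\sigma_k=0$. Let $\sigma^\pm$ be obtained from $\sigma$ by setting coordinate $k$ to $\pm1$.

Let $\Psi(\zeta)$ be the best value obtainable under $\nu(\sigma)$ from the tasks in $(A\setminus\{k\})\cup\{0\}$, with total budget $\zeta$ and each share in $[0,1]$. This function is concave, and it is the same for $\sigma$, $\sigma^+$ and $\sigma^-$.

We claim that if $\xi\in(0,1)$ and $|\xi-o_k|<d_0/2$, then every supergradient $\eta$ of $\Psi$ at $1-\xi$ lies in $[\lambda_0e^{-g_0},\lambda_0e^{g_0}]$. In an optimal split of $1-\xi$, each share maximizes its task's value minus $\eta$ times the share. Suppose that $\eta>\lambda_0e^{g_0}$. Then each task $l\in A\setminus\{k\}$ receives at most $z_l$, and by (18) task $0$ receives at most $o_0-d_0$. By (22), the total is at most $1-o_k-d_0/2<1-\xi$, a contradiction. The other bound is symmetric.

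Let $J=I_k(\varepsilon_k-2g_k)\cap(o_k-d_0/2,o_k+d_0/2)$. By (20), $|J|\ge W_k/2$.

Let $\ell_k^\pm$ be the function of Lemma 7 for the vector $\nu(\sigma^\pm)$. It is convex and nonnegative, and has the form

$$
\ell_k^\pm(\xi)=\text{constant}-e^{\pm\varepsilon_k}\tilde f_k(\xi)-\Psi(1-\xi).
$$

On $J$, the function $\ell_k^+$ decreases at rate at least $\lambda_0(e^{2g_k}-e^{g_k})$, and $\ell_k^-$ increases at rate at least $\lambda_0(e^{-g_k}-e^{-2g_k})$. Both rates are at least $\lambda_0g_k/2$.

Let $\xi^*$ be the midpoint of $J$. It follows that $\ell_k^+\ge\lambda_0g_kW_k/8$ on $[0,\xi^*]$, and $\ell_k^-\ge\lambda_0g_kW_k/8$ on $[\xi^*,1]$. By (19), $\pi_k\lambda_0g_kW_k/8\ge D_k/40$.

Let $\mathrm{TV}_k^\pm(\sigma)$ be the total variation distance between the laws of $X$ under $\sigma$ and $\sigma^\pm$. We have shown that

$$
\pi_k\Big(\mathbb E_{\sigma^+}\ell_k^+(X_k)+\mathbb E_{\sigma^-}\ell_k^-(X_k)\Big)\ge\frac{D_k}{40}\big(1-\mathrm{TV}_k^+(\sigma)-\mathrm{TV}_k^-(\sigma)\big).\tag{23}
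$$

**Step 5: the width limits exploration.** Fix $\sigma\in\mathcal E$ and write $\nu=\nu(\sigma)$. Extend $(z_k)_{k\in A}$ to $z\in\Delta_K$ by splitting the remaining budget optimally within task $0$.

By (22), that budget is within $d_0/2$ of $o_0$. At price $\lambda_0$, only task $0$ has a nonzero Lagrangian gap. Weak duality, (18) and (19) give

$$
\operatorname{gap}_\nu(F(z))\le\lambda_0(e^{g_0}-1)\frac{d_0}2\le\lambda_0g_0d_0\le\sum_{k\in A}\lambda_0g_kd_k\le15D .
$$

The vector $\bar p=\mathbb E_\sigma F(X)$ belongs to $P$, and $\operatorname{gap}_\nu(\bar p)=R(\sigma)/\omega\le D$. Let $h_k=\big|\sqrt{\nu_k\bar p_k}-\sqrt{\nu_kF_k(z_k)}\big|$. Lemma 1 with $\theta=1/2$ yields

$$
\sum_kh_k\le2\bar\rho+8D\le13D .\tag{24}
$$

Now let $k\in A$ have $\sigma_k=0$. Then $z_k=o_k$ lies between $x_k$ and $y_k$, so $\sqrt{\nu_k\bar p_k}\le\sqrt2\,n_k+h_k$.

The reward of task $k$ has mean $\mu=\omega\nu_k/T$, and it is observed $T\bar p_k$ times in expectation. We use the chain rule for relative entropy and the bound $\mathrm{kl}(\mu,\mu')\le(\mu-\mu')^2/(\mu'(1-\mu'))$. They show that the divergence from the law of the observed history under $\sigma$ to its law under $\sigma^\pm$ is

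$$
T\bar p_k\,\mathrm{kl}(\mu,\mu e^{\pm\varepsilon_k})\le4\omega\,\varepsilon_k^2\,\nu_k\bar p_k .
$$

Pinsker's inequality, the bound $\varepsilon_k\le120N\gamma_k$, and (16) give

$$
D_k\mathrm{TV}_k^\pm(\sigma)\le120N\sqrt{2\omega}\;\gamma_kD_k(\sqrt2\,n_k+h_k)\le480N\sqrt\omega\,(D_k+h_k).
$$

By (24) and the choice of $\omega$,

$$
\sum_{k\in A:\,\sigma_k=0}D_k\big(\mathrm{TV}_k^+(\sigma)+\mathrm{TV}_k^-(\sigma)\big)\le960\cdot10^{-6}\cdot14D\le D/32 .\tag{25}
$$

**Step 6: conclusion.** Apply Lemma 7 to each instance and average over $\Pi$. For task $k$, keep only the instances $\sigma^\pm$ that arise from some $\sigma\in\mathcal E$ with $\sigma_k=0$. These are all distinct, and $\Pi(\sigma^\pm)\ge\pi_k\Pi(\sigma)$. Using (23), and then (17), (21) and (25),

$$
\begin{aligned}
\frac2\omega\sum_\sigma\Pi(\sigma)R(\sigma)
&\ge\frac1{40}\sum_{\sigma\in\mathcal E}\Pi(\sigma)\sum_{k\in A:\,\sigma_k=0}D_k\big(1-\mathrm{TV}_k^+(\sigma)-\mathrm{TV}_k^-(\sigma)\big)\\
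&\ge\frac1{40}\Big(\frac D{16}-\frac D{32}\Big).
\end{aligned}
$$

Hence some instance has $R(\sigma)\ge\omega D/2560\ge c\rho_T/(\log K)^2$. ∎

## D Computing the width: proof of Proposition 1

Let $J_k(\xi,\zeta)=2F_k(\frac{\xi+\zeta}2)-F_k(\xi)-F_k(\zeta)$. Comparing two allocations $x,y$ with their midpoint shows that their gaps sum to at least $\sum_ks_kJ_k(x_k,y_k)$. Hence

$$
\rho_T\le\sum_k\ \max_{0\le s\le T,\ 0\le\xi\le\zeta\le1}\Big\{\sqrt{sF_k(\zeta)}-\sqrt{sF_k(\xi)}-sJ_k(\xi,\zeta)\Big\}.\tag{26}
$$

**Part (a).** Drop the index $k$ and let $m=2-a$, so that $1<m<2$ and $m\le1/a$. For $|t|\le1$, the binomial series and Bernoulli's inequality give the classical two-point inequality

$$
\frac{(1+t)^m+(1-t)^m}2\ge1+\frac{m(m-1)}2t^2\ge\big(1+(m-1)t^2\big)^{m/2}.
$$

Let $p=F(\xi)$ and $p'=F(\zeta)$, not both zero, and take $t=(p'-p)/(p'+p)$. Since $F^m=(F^{1/a})^{am}$ is concave,

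$$
F\Big(\frac{\xi+\zeta}2\Big)\ge\frac{p+p'}2\sqrt{1+(1-a)t^2}\ge\frac{p+p'}2\Big(1+\frac{(1-a)t^2}4\Big).
$$

Therefore $J\ge\frac{1-a}4(\sqrt{p'}-\sqrt p)^2$. The corresponding term of (26) is at most $\max_u\{u-\frac{1-a}4u^2\}=1/(1-a)$.

**Part (b).** Constants now depend on $\alpha$ and $q$. For $\xi<\zeta$,

$$
J_k(\xi,\zeta)=\int_\xi^\zeta\min\{z-\xi,\zeta-z\}\,(-F_k''(z))\,dz\ge c\,\zeta^{q-2}(\zeta-\xi)^2,
$$

as one sees by keeping only the right half of the interval.

Put $u=\sqrt{s/\zeta}\,(\zeta-\xi)$, so that $u^2\le T\zeta$. The difference of square roots in (26) is at most $Cu$. Also, $sJ_k\ge cu^2\zeta^{q-1}\ge cu^{2q}T^{1-q}$. Maximizing over $u$ gives $\rho_T\le CKT^{(q-1)/(2q-1)}$. In addition,

$$
\operatorname{dist}_s(F(x),F(y))\le\sum_k\sqrt{T|x_k-y_k|/\alpha}\le\sqrt{2KT/\alpha}.
$$

For the lower bound, let $n=\lfloor(K-1)/2\rfloor\ge K/4$ and $0<d\le1/K$. Let the allocation $o$ give $d/2$ to each of the first $2n$ tasks, and split the remainder equally among the others. It is optimal for $s_k=\alpha T/F_k'(o_k)\in[\alpha^2T,T]$.

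Obtain $x$ and $y$ from $o$ by replacing its first $2n$ coordinates with $(d,0,d,0,\dots)$ and $(0,d,0,d,\dots)$. Their distance is at least $2n\sqrt{\alpha^3Td}$. Each $F_k'$ varies by at most $Cd^{q-1}$ on $(0,d]$, so their gaps are at most $CnTd^q$.

Take $d=c\min\{T^{-1/(2q-1)},1/K\}$, with $c$ small enough that the two gaps sum to at most half the distance. This proves the claim.

**Part (c).** Let $\varphi$ be continuous and nonincreasing on $(0,1]$, and equal to $j$ on $[4^{-j}/2,4^{-j}]$ for each integer $j\ge0$. Let all three curves equal

$$
f(\xi)=\kappa\int_0^\xi\big(2-z+\varphi(z)\big)\,dz,
$$

where $\kappa\le1$ is chosen so that $f(1)=1$. This curve is $\kappa$-strongly concave, continuously differentiable on $(0,1]$, and has infinite slope at zero.

Take $d=4^{-j}$ with $j\ge1$. The allocation $o=(3d/4,3d/4,1-3d/2)$ is optimal for $s_k=\kappa T/f'(o_k)\le T$, and $s_1=s_2\ge T/(3j)$.

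The allocations $(d,d/2,o_3)$ and $(d/2,d,o_3)$ have gaps at most $Td^2$. Since $f(d)\le Cjd$ and $f(d)-f(d/2)\ge\kappa jd/2$, their distance is at least $c\sqrt{Td}$. Choose $j$ so that $d$ is within a factor $4$ of a sufficiently small constant times $T^{-1/3}$. Then $\rho_T\ge cT^{1/3}$. ∎
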